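# Exact Gaussian Privacy and Optimal Frequency Estimation in the Personalized Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalized shuffle model, every user runs a local randomizer of her own, and the server receives the reports in random order. We determine how private the output is and how accurate it can be.

Suppose that the other users' reports have laws $P_1,\dots,P_n$ on an arbitrary space, and that the target's report has law $P_0$ or $Q_0$. Under a mixing condition, we prove that the trade-off function is Gaussian with parameter
$$\mu=\sup_f\frac{|Q_0(f)-P_0(f)|}{\sqrt{\sum_{i=1}^n\operatorname{Var}_{P_i}f}}.$$
The estimate is two-sided and non-asymptotic, and it holds down to exponentially small significance levels.

We then consider frequency estimation when user $i$ has a local budget $\epsilon_i$ and a central budget $\mu_i$. With a trusted aggregator, the minimax risk is of order $1/I$, where $I=\sum_i\min\{\tanh^2(\epsilon_i/2),\mu_i\sqrt I\}$. One shuffled message per user attains this risk if only one kind of budget is personalized. If both are, and users with equal budgets run the same randomizer, the worst-case loss is a factor $\Theta(\log n/\log\log n)$.

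## Introduction

In the shuffle model (Bittau et al. 2017; Cheu et al. 2019; Erlingsson et al. 2019), users randomize their own data and a shuffler removes the link between reports and senders. When all users run the same randomizer, every report resembles the target's report with some probability. The blanket and clone analyses turn this observation into central privacy guarantees (Balle et al. 2019; Feldman, McMillan, and Talwar 2021).

Personalized budgets remove this symmetry, because users with different budgets run different randomizers. Liu et al. (2023, 2024) and Chen, Cao, and Ge (2024) adapted the clone method to this setting. Chen, Cao, and Ge proposed that the shuffled output satisfies approximate Gaussian differential privacy (GDP), with a parameter computed from the budgets, and applied this to mean and frequency estimation. Two questions remain. What is the true trade-off function? What is the best accuracy that given budgets allow? We make two contributions.

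Firstly, we identify the trade-off function for user-specific randomizers on arbitrary report spaces (Theorem 1). Although the likelihood ratio is a ratio of permanents, the best attack is, to first order, to sum one function over the reports and threshold the sum. We assume only that no report points to its sender and that no such sum separates two users' laws. We need neither local privacy nor a component shared by all users. The proof rests on an exact expansion that hands the change in the target's law from one user to the next.

Secondly, we use this result to find the optimal accuracy of frequency estimation with personalized local and central budgets (Theorem 2). Personalizing one kind of budget costs only a constant factor relative to a trusted aggregator. Personalizing both can cost an unbounded factor, and we determine its worst-case order. The lower bound allows any report space and any estimator.

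## Preliminaries

The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\asymp$, are positive and absolute. All functions are measurable. We write $v(f)=\int f\,dv$ and $\operatorname{osc}f=\sup f-\inf f$. The standard normal distribution function is $\Phi$.

**Definition 1 (Personalized shuffle protocol).** User $i$ holds $x_i$ and independently sends one report $Y_i\sim\mathcal R_i(x_i)$ in a measurable space $\mathcal Y$. The server sees the reports in uniformly random order. The randomizer $\mathcal R_i$ is $\epsilon_i$-locally differentially private ($\epsilon_i$-LDP) if $\mathcal R_i(x)\le e^{\epsilon_i}\mathcal R_i(x')$ for all $x,x'$.

### Privacy Tools

Following Dong, Roth, and Su (2022), the trade-off function of two laws $\mathbb P,\mathbb Q$ is
$$T(\alpha)=\inf\{1-\mathbb E_{\mathbb Q}\phi:\ 0\le\phi\le1,\ \mathbb E_{\mathbb P}\phi=\alpha\}.$$
For $N(0,1)$ and $N(\mu,1)$ it equals $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

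**Definition 2 ($(\mu,\delta)$-GDP).** A protocol is $(\mu,\delta)$-GDP for user $i$ if the server's views on any two datasets that differ only in $x_i$ satisfy $T\ge G_\mu-\delta$.

The published results that we use are stated as Facts 1–4 in the Appendix.

## Privacy Analysis of the Personalized Shuffle

Two neighboring datasets determine an *instance*. It consists of the two possible laws $P_0,Q_0$ of the target's report $Y_0$ and the laws $P_1,\dots,P_n$ of the other reports. We call the other users the *crowd*. Let $T$ be the trade-off function of the two shuffled outputs $\mathbb P$ and $\mathbb Q$. Tests on the shuffled output may be taken to be symmetric functions of $Y_0,\dots,Y_n$. Unmarked expectations use $Y_0\sim P_0$.

### Privacy Amplification Effect

**Definition 3 (Counting norm).** Let $D=\sum_{i=1}^nP_i$ and $\mathcal E(f)=\sum_{i=1}^n\operatorname{Var}_{P_i}f$. For a signed measure $v$ of total mass zero, $\|v\|$ is the least $M\in[0,\infty]$ such that $|v(f)|\le M\sqrt{\mathcal E(f)}$ for all bounded $f$.

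Thus $\|v\|$ is the best signal-to-noise ratio available to an attacker who sums a function over the reports.

**Definition 4 (Mixed instance).** An instance is $\rho$-*mixed* if all $U,V\in\{P_0,Q_0,P_1,\dots,P_n\}$ satisfy
$$\text{(i)}\ \ U\le\rho D,\qquad\text{(ii)}\ \ \|U-V\|^2\le\rho .$$

Condition (i) forces $\rho\ge1/n$. Fix a $\rho$-mixed instance with $Q_0\ne P_0$, and put
$$\mu=\|Q_0-P_0\|,\qquad \omega=\mu\sqrt\rho+\Big\|\frac{d(Q_0-P_0)}{dD}\Big\|_\infty .$$
Then $\mu\le\sqrt\rho$ and $\omega\le2\rho$. For bounded $g$, let $\Sigma_ig$ be the signed measure $(g-P_i(g))P_i$, and let $\Sigma=\sum_{i=1}^n\Sigma_i$.

**Lemma 1.** *If $v(\mathcal Y)=0$ and $|v|\le\lambda D$, there is a bounded function $g$, called a potential of $v$, such that*
$$\Sigma g=v,\qquad \mathcal E(g)=v(g)=\|v\|^2,\qquad \operatorname{osc}g\le2\lambda+\sqrt\rho\,\|v\|.$$

**Proof.** Choose densities $d_i=dP_i/dD\ge0$ and $u=dv/dD$ with $\sum_id_i=1$ and $|u|\le\lambda$ everywhere. The matrix $K_{ij}=\int d_id_j\,dD$ is symmetric and stochastic. It is the overlap matrix of Han and Niles-Weed (2024).

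The matrix is irreducible. Otherwise there is a nontrivial set $S$ with $K_{ij}=0$ for $i\in S$, $j\notin S$. Then $h=\sum_{i\in S}d_i$ has $\mathcal E(h)=0$ and $P_i(h)-P_j(h)=1$, contradicting (ii).

Since $\sum_iP_i(u)=0$, the system $a_i=P_i(u)+(Ka)_i$ therefore has a solution. Put $g=u+\sum_ia_id_i$. Then $P_i(g)=a_i$, and so $\Sigma g=gD-\sum_ia_iP_i=v$.

Consequently $v(f)=\sum_i\operatorname{Cov}_{P_i}(g,f)$, and Cauchy–Schwarz gives $\|v\|^2=\mathcal E(g)=v(g)$. Finally, $\operatorname{osc}g\le2\lambda+\max_{i,j}(a_i-a_j)$, and $a_i-a_j\le\sqrt{\rho\,\mathcal E(g)}$ by (ii). $\square$

**Lemma 2.** *Let $S\subseteq[n]$ have size at most $1/(8\rho)$, and let $i\in[n]$. There is a bounded $g$ such that*
$$\sum_{j\in[n]\setminus S}\Sigma_jg=P_i-P_0,\qquad \operatorname{osc}g\le8\rho,\qquad \sum_{j\in[n]\setminus S}\operatorname{Var}_{P_j}g\le8\rho .$$

**Proof.** Suppose $v(\mathcal Y)=0$, $|v|\le s\rho D$ and $|v|(\mathcal Y)\le2s$. A potential $h$ of $v$ has $\|v\|^2=v(h)\le s\operatorname{osc}h$. Lemma 1 gives $\operatorname{osc}h\le2s\rho+\sqrt{s\rho\operatorname{osc}h}$, and hence $\operatorname{osc}h\le4s\rho$.

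Let $g_0$ be a potential of $P_i-P_0$, for which $s=1$ works. Let $g_{t+1}$ be a potential of $\sum_{j\in S}\Sigma_jg_t$, for which $s=|S|\operatorname{osc}g_t$ works. Then $\operatorname{osc}g_t\le4\rho\,2^{-t}$.

After subtracting constants, $g=\sum_tg_t$ converges uniformly. It satisfies $\Sigma g=P_i-P_0+\sum_{j\in S}\Sigma_jg$ and $\operatorname{osc}g\le8\rho$. The sum of variances equals $(P_i-P_0)(g)\le\operatorname{osc}g$. $\square$

We now build the expansion. Fix an integer $1\le m\le1/(8\rho)$, and let $\mathbf i=(i_1,\dots,i_r)$ range over sequences of at most $m$ distinct crowd members.

- For the empty sequence, put $v_\emptyset=Q_0-P_0$, and let $g_\emptyset$ be its potential. Then $\mathcal E(g_\emptyset)=\mu^2$ and $\operatorname{osc}g_\emptyset\le2\omega$.
- For $r\ge1$, put $v_{\mathbf i}=P_{i_r}-P_0$, and take $g_{\mathbf i}$ from Lemma 2 with $S=\{i_1,\dots,i_r\}$ and $i=i_r$.

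In both cases $v_{\mathbf i}=\sum_{j\notin\mathbf i}\Sigma_jg_{\mathbf i}$. Writing $\mathbf ij$ for $\mathbf i$ followed by $j$, define
$$h_\emptyset=1,\qquad h_{\mathbf ij}=h_{\mathbf i}\cdot\big(g_{\mathbf i}(Y_j)-P_j(g_{\mathbf i})\big),\qquad Z_r=\sum_{|\mathbf i|=r}h_{\mathbf i}.$$

**Lemma 3 (Hand-over expansion).** *Every symmetric test $\phi$ satisfies*
$$\Big|\mathbb E_{\mathbb Q}\phi-\mathbb E\phi-\sum_{r=1}^m\mathbb E[\phi Z_r]\Big|\le\mu\sqrt n\,(8m\rho)^{(m-1)/2}.$$

**Proof.** Put
$$R_{\mathbf i}=\mathbb E\Big[h_{\mathbf i}\int\phi(y,Y_1,\dots,Y_n)\,v_{\mathbf i}(dy)\Big],$$
so that $R_\emptyset=\mathbb E_{\mathbb Q}\phi-\mathbb E\phi$. Let $Y_j'$ be an independent copy of $Y_j$. For $|\mathbf i|<m$, the equation for $g_{\mathbf i}$ gives
$$R_{\mathbf i}=\sum_{j\notin\mathbf i}\mathbb E\big[h_{\mathbf i}\,(g_{\mathbf i}(Y_j')-P_j(g_{\mathbf i}))\,\phi(Y_j',Y_1,\dots,Y_n)\big].$$
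In the $j$-th term, exchange $Y_j$ and $Y_j'$. This preserves their joint law, $\phi$ and $h_{\mathbf i}$. The term becomes $\mathbb E[h_{\mathbf ij}\int\phi(y,Y_1,\dots,Y_n)P_j(dy)]$. Since $P_j=P_0+v_{\mathbf ij}$, we obtain
$$R_{\mathbf i}=\sum_{j\notin\mathbf i}\big(\mathbb E[\phi\,h_{\mathbf ij}]+R_{\mathbf ij}\big).$$

After $m$ iterations the remainder is $\sum_{|\mathbf i|=m}R_{\mathbf i}$. Its absolute value is at most $\sum_j\mathbb E|H_j|$, where $H_j$ is the sum of $h_{\mathbf i}$ over sequences of length $m$ ending in $j$.

Products $h_{\mathbf i}$ with different underlying sets are orthogonal, and each set has $m!\le m^{m-1}$ orderings. Summing out the last index repeatedly gives $\sum_{|\mathbf i|=m}\mathbb Eh_{\mathbf i}^2\le\mu^2(8\rho)^{m-1}$. Hence $\sum_j\mathbb EH_j^2\le\mu^2(8m\rho)^{m-1}$, and Cauchy–Schwarz over $j$ finishes the proof. $\square$

A single exchange among identically distributed reports underlies the blanket analysis of Balle et al. (2019). Iterating it is what allows the laws to differ. The next two lemmas are proved in the Appendix.

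**Lemma 4.** *There is an absolute constant $C_1$ such that, if $2\le r\le m$, $q\ge2$ and $qr\rho\le1$, then*
$$\|Z_r\|_{L^q}\le\frac\omega\rho\,\big(C_1\sqrt{qr\rho}\,\big)^r .$$

For $0<\alpha<1$, put $\bar\alpha=\min(\alpha,1-\alpha)$ and $x_\alpha=\Phi^{-1}(1-\alpha)$. For a centered variable $X$, let $A_X(\alpha)$ be the supremum of $\mathbb E[\phi X]$ over all $0\le\phi\le1$ with $\mathbb E\phi=\alpha$. A randomized threshold test on $X$ attains it.

**Lemma 5.** *Let $X$ be a sum of independent centered variables, each bounded by $b$, with total variance $\mu^2$. For every $\alpha\in(0,1)$,*
$$|A_X(\alpha)-\mu\,\Phi'(x_\alpha)|\le Cb\,\bar\alpha\log(e/\bar\alpha).$$

**Theorem 1 (Exact Gaussian trade-off).** *There are absolute constants $c,C$ such that every $\rho$-mixed instance has the following properties.*

*(a) If $\rho\log(n/\bar\alpha)\le c$, then $T(\alpha)=G_{\mu(\alpha)}(\alpha)$, where*
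$$|\mu(\alpha)-\mu|\le C\omega\sqrt{\log(1/\bar\alpha)}.$$

*(b) If $0<\delta\le1$ and $\rho\log(2n/\delta)\le c$, then $T\ge G_{\mu'}-\delta$ on $[0,1]$, where $\mu'=\mu+C\omega\sqrt{\log(2/\delta)}$.*

When $\rho\asymp1/n$ and $\mu\asymp n^{-1/2}$, the relative error in the parameter is $O(\sqrt{\log(1/\bar\alpha)/n})$.

**Proof.** Fix $c_0>0$ with $8c_0\le e^{-2}$ and $eC_1\sqrt{2c_0}\le1/2$. Put $m=\lfloor c_0/\rho\rfloor$ and $\ell=\log(e/\bar\alpha)$. For small $c$ we have $m\ge1+\log(n/\bar\alpha)\ge\ell$.

*Step 1: only $Z_1$ matters.* Let $\phi$ be symmetric with $\mathbb E\phi=\alpha\le1/2$. The remainder in Lemma 3 is at most
$$\mu\sqrt n\,e^{-(m-1)}\le\mu\alpha/\sqrt n\le\omega\alpha .$$
For $2\le r\le m$, take $q=\max(2,\ell/r)$. Then $qr\le2\max(\ell,r)\le2m$ and $\alpha^{-1/q}\le e^r$. Hölder's inequality and Lemma 4 give
$$|\mathbb E[\phi Z_r]|\le\alpha\,\frac\omega\rho\Big(eC_1\sqrt{2\rho\max(\ell,r)}\Big)^r\le C\omega\alpha\max(\ell,r)\,2^{-r}.$$
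Sum over $r$, and apply the same argument to $1-\phi$ when $\alpha>1/2$. Every symmetric test of size $\alpha$ then satisfies
$$\big|\mathbb E_{\mathbb Q}\phi-\alpha-\mathbb E[\phi Z_1]\big|\le C\omega\bar\alpha\ell.\tag{1}$$

*Step 2: the optimal test.* The statistic $Z=\sum_{i=0}^n(g_\emptyset(Y_i)-P_i(g_\emptyset))$ is symmetric. The difference $Z-Z_1$ is centered and bounded by $2\omega$. Hence $|\mathbb E[\phi(Z-Z_1)]|\le2\omega\bar\alpha$ for every test of size $\alpha$, symmetric or not.

The supremum $A_Z(\alpha)$ is attained by a symmetric test. Therefore (1), together with Lemma 5 applied to $Z_1$, yields
$$1-\alpha-T(\alpha)=A_Z(\alpha)+O(\omega\bar\alpha\ell)=\mu\,\Phi'(x_\alpha)+O(\omega\bar\alpha\ell).\tag{2}$$

*Step 3: the Gaussian parameter.* We use the standard estimates $\Phi'(x_\alpha)\asymp\bar\alpha\sqrt\ell$ and $|x_\alpha|\le\sqrt{2\ell}$. By (2), the nonnegative number
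$$a=\frac{1-\alpha-T(\alpha)}{\Phi'(x_\alpha)}$$
equals $\mu+O(\omega\sqrt\ell)$. In particular, $a\le2\sqrt\rho$ for small $c$. For $0\le s\le4\sqrt\rho$,
$$\frac{1-\alpha-G_s(\alpha)}{\Phi'(x_\alpha)}=\int_0^se^{ux_\alpha-u^2/2}\,du=s\big(1+O(\sqrt{\rho\ell})\big).$$
Thus $\mu(\alpha)=a(1+O(\sqrt{\rho\ell}))$. Since $\mu\sqrt\rho\le\omega$, this proves (a).

For (b), part (a) covers $\delta/2\le\alpha\le1-\delta/2$. At $\alpha=\delta/2$, the bound $a\le2\sqrt\rho$ gives $T(\delta/2)\ge1-\delta$ for small $c$. By monotonicity this covers smaller $\alpha$. For $\alpha>1-\delta/2$ we have $G_{\mu'}(\alpha)\le\delta$. $\square$

Taking the supremum over datasets and exchanging it with the supremum over $f$ gives each user's guarantee.

**Corollary 1.** *Suppose all instances of a protocol with target $j$ are $\rho$-mixed. In the range of Theorem 1(a), the worst-case trade-off function of user $j$ is Gaussian with parameter $\mu_j^\star+O(\rho\sqrt{\log(1/\bar\alpha)})$, where*
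$$\mu_j^\star=\sup_f\frac{\sup_{x,x'}|\mathcal R_j(x)(f)-\mathcal R_j(x')(f)|}{\sqrt{\sum_{i\ne j}\inf_x\operatorname{Var}_{\mathcal R_i(x)}f}}\qquad(0/0=0).$$

### Scope of the Mixing Condition

**Lemma 6.** *An instance is $\rho$-mixed in each of the following cases.*

*(a) Each of its laws $U$ satisfies $U\le\Gamma P_j$ for at least $n_0$ crowd members $j$, any two of its laws are within total variation distance $1-\kappa$, and $\rho=4\Gamma/(\kappa n_0)$.*

*(b) The space $\mathcal Y$ is finite, $|\mathcal Y|\ge2$, and $(f(y)-f(y'))^2\le\rho\,\mathcal E(f)$ for all $f,y,y'$. In this case $\omega\le2\mu\sqrt\rho$.*

**Proof.** (a) We have $D\ge n_0U/\Gamma$ and $\mathcal E(f)\ge(n_0/\Gamma)\operatorname{Var}_Uf$. Given $U$ and $V$, choose a probability measure $W$ with $\kappa W\le U$ and $\kappa W\le V$. Then $|U(f)-W(f)|^2\le\operatorname{Var}_U(f)/\kappa$, and likewise for $V$. The triangle inequality gives (ii).

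(b) Condition (ii) follows by averaging over $y,y'$. Since $1\le\rho\,\mathcal E(\mathbf 1_y)\le\rho D(y)$, condition (i) holds. Moreover, $|Q_0(y)-P_0(y)|\le\mu\sqrt{D(y)}\le\mu\sqrt\rho\,D(y)$. $\square$

Case (a) covers Laplace noise on bounded data with a fixed finite menu of budgets, each chosen by a constant fraction of the users. This is the mean estimation protocol of Chen, Cao, and Ge (2024), and it has $\rho=O(1/n)$. The laws $P_0$ and $Q_0$ may also come from different budgets, so Theorem 1 measures how well a user's choice of budget is hidden as well.

*The range of levels.* Let the crowd send $n$ fair bits and let the target send her bit unchanged. Then $\rho=4/n$, but $T(1-2^{-n})=0$, so $\mu(\alpha)$ is infinite there. A restriction of the form $\rho\log(1/\bar\alpha)\le c$ is therefore necessary.

*Condition (ii) cannot be dropped.* Join two symbols by $b$ disjoint paths, each with $L=\lceil6b\log b\rceil$ edges. On every edge place $b$ users who each send a uniformly random endpoint. The target sends one of the two original symbols. Condition (i) holds with $\rho=1/b$, and $\mu^2=4L/b^2\to0$.

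On one path, let $X_t$ count the users of edge $t$ who send its forward endpoint. The interior counts reveal all differences $X_t-X_{t+1}$, and hence $X_1-\bar X$, where $\bar X$ is the average of the $X_t$. By Hoeffding's inequality, $|\bar X-b/2|<1/2$ on all paths except with probability $2be^{-L/(2b)}\le2/b^2$. Rounding then recovers every $X_1$, and with them the target's report.

### Comparison with Existing Results

For pure budgets, Chen, Cao, and Ge (2024) propose
$$\mu^2=\frac{2}{\sum_i(1+e^{\epsilon_i})^{-1}-\max_i(1+e^{\epsilon_i})^{-1}},$$
with an additive error of order $n^{-1/2}$ in the trade-off function. For bounded budgets, this error is of the same order as the largest value of $1-\alpha-G_\mu(\alpha)$. Their formal model permutes the data before randomizing, whereas their estimation algorithms attach the randomizer to the user, as we do. In the latter model the formula can fail.

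To see this, let $n$ users run $k$-ary randomized response with $k\ge3$, and put $s=\sum_{i\ne j}(e^{\epsilon_i}+k-1)^{-1}$. Then $\mathcal E(f)\ge\frac s2(f(y)-f(y'))^2$. Equality holds for $f=\mathbf 1_y-\mathbf 1_{y'}$ when the crowd holds a third value. So Lemma 6(b) applies with $\rho=2/s$, and
$$\mu_j^\star=\frac{e^{\epsilon_j}-1}{e^{\epsilon_j}+k-1}\sqrt{\frac2s}.$$
If $e^{\epsilon_j}=k+1$ and all other budgets equal $1$, this exceeds the proposed parameter by a factor of order $\sqrt k$.

The closest exact result is due to Shvets (2026), who identifies the same quadratic form for one fixed randomizer with binary input, finite output and full support, at privacy losses of order $n^{-1/2}$. For a common randomizer, Takagi and Liew (2026) obtain asymptotic upper and lower bounds that meet under a structural condition. Han and Niles-Weed (2024) allow different laws and bound the total variation distance, with a constant exponential in the $\chi^2$ capacity of the family. Theorem 1 allows different laws, has absolute constants, and determines the curve in its tails.

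## Application to Frequency Estimation

Now let $n$ be the total number of users, assumed large. Their data $x_i\in\{-1,1\}$ are independent with unknown mean $\theta$. User $i$ requires her report to be $\epsilon_i$-LDP and the server's view to be $(\mu_i,\delta)$-GDP for her, where $\epsilon_i\ge0$ and $\mu_i>0$. Both requirements must hold on all datasets. The protocol may depend on the list of budgets.

We compare two minimax mean squared errors.

- In $\mathsf R_{\rm tr}$, a trusted aggregator receives the labeled reports and shows the server any randomized function of them.
- In $\mathsf R_{\rm sh}$, the server sees the shuffled reports, and users with the same pair $(\epsilon_i,\mu_i)$ run the same randomizer.

Clearly $\mathsf R_{\rm sh}\ge\mathsf R_{\rm tr}$. Put $t_i=\tanh(\epsilon_i/2)$, and assume that some $t_i$ is positive. Let $I$ be the unique positive solution of
$$I=\sum_iw_i,\qquad w_i=\min\{t_i^2,\ \mu_i\sqrt I\}.$$

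**Theorem 2 (The price of personalization).** *There is an absolute constant $C_0$ such that the following holds whenever $0<\delta\le n^{-2}$ and $I\ge C_0\log^2(1/\delta)$.*

*(a) $\mathsf R_{\rm tr}\asymp1/I$.*

*(b) If all $\mu_i$ are equal, or all $\epsilon_i$ are equal, then $\mathsf R_{\rm sh}\asymp1/I$.*

*(c) For arbitrary budgets,*
$$\mathsf R_{\rm sh}\le\frac{C\log n}{I\log\log n}.$$

*Conversely, for every large $n$ there are budgets with $I\ge\sqrt n$ such that, for all $\delta\le n^{-2}$,*
$$\mathsf R_{\rm sh}\ge\frac{c\log n}{I\log\log n}.$$

For comparison, the unweighted estimator of Chen, Cao, and Ge (2024) has variance $n/(\sum_it_i)^2$ at $\theta=0$. Suppose a fraction $p$ of the users have $t_i=\sqrt p$, the others have $t_i=0$, and all $\mu_i=n^{-1/2}$. That variance is then $1/(pI)$, a factor $1/p$ above the optimal order.

### Upper Bounds

Our protocol combines capped weights, familiar from heterogeneous central privacy (Fallah et al. 2022; Chaudhuri and Courtade 2023), with budget-dependent sampling (Jorgensen, Yu, and Cormode 2015).

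Call user $i$ *active* if $w_i\ge I/(2n)$. The weights of the active users sum to at least $I/2$. Fix $B$ with $2\le B\le\log(1/\delta)$. We divide the active users into groups with *amplitudes* $\lambda_j\in[\sqrt{I/(2n)},1]$. Any two amplitudes must differ by a factor of at least $2$, and the group $j(i)$ of user $i$ must satisfy
$$\frac{w_i}{Bt_i}\le\lambda_{j(i)}\le t_i.\tag{3}$$
The groups are chosen below. With $C_2$ a large absolute constant, set
$$a_i=\frac{w_i}{20B},\qquad \pi_i=\frac{a_i}{t_i\lambda_{j(i)}},\qquad b_j=C_2\log\frac1\delta+64\max_{i:\,j(i)=j}\Big(\frac{a_i}{\mu_i\lambda_j}\Big)^2 .$$
Inactive users have $a_i=\pi_i=0$.

> **Algorithm 1: Frequency estimation with tagged reports**
>
> 1. Each user $i$ sends exactly one of the following reports.
>    - With probability $\pi_i$, she sends $(j(i),\sigma)$, where $\sigma\in\{-1,1\}$ has mean $t_ix_i$.
>    - For each group $j$, with probability $b_j/n$, she sends $(j,\sigma)$ with a uniform sign $\sigma$.
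>    - Otherwise she sends $\perp$.
> 2. The shuffler permutes the reports.
> 3. The server sums $\lambda_j\sigma$ over the reports $(j,\sigma)$ and divides by $\sum_ia_i$.

**Lemma 7.** *Under the hypotheses of Theorem 2, Algorithm 1 meets all budgets. Its output is unbiased, with variance at most*
$$\frac{CB}{I}+\frac C{I^2}\sum_j\max_{i:\,j(i)=j}\Big(\frac{w_i}{\mu_i}\Big)^2.\tag{4}$$

**Proof.** By (3), $\pi_i\le1/20$. There are $O(\log n)$ groups, and $\sum_j\lambda_j^{-2}\le8n/(3I)$. Also $a_i/\mu_i\le\sqrt I/40$ and $I\le n$. Hence $\sum_jb_j\le n/4$ when $C_0$ is large in terms of $C_2$. So the algorithm is well defined, and every user sends $\perp$ with probability at least $1/2$.

Each report is a data-independent mixture of randomized response and noise, so it is $\epsilon_i$-LDP.

For any target and any dataset, the identity $\operatorname{Var}_Pf=\frac12\sum_{y,y'}P(y)P(y')(f(y)-f(y'))^2$ gives
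$$\mathcal E(f)\ge\sum_{j,\sigma}\frac{b_j}8\big(f(j,\sigma)-f(\perp)\big)^2 .$$
Thus Lemma 6(b) applies with $\rho=16/(C_2\log(1/\delta))$. Changing the bit of an active user $i$ moves mass $\pi_it_i$ between $(j(i),1)$ and $(j(i),-1)$. Therefore
$$\mu\le4\pi_it_i/\sqrt{b_{j(i)}}\le\mu_i/2.$$
For large $C_2$, Theorem 1(b) gives $(\mu_i,\delta)$-GDP. Inactive users reveal nothing.

User $i$ contributes mean $a_i\theta$ to the server's sum. The variance of that sum is at most $\sum_i\pi_i\lambda_{j(i)}^2+\sum_jb_j\lambda_j^2$. Here $\pi_i\lambda_{j(i)}^2\le a_i$ and $\sum_j\lambda_j^2\le4/3$. Dividing by $(\sum_ia_i)^2\asymp I^2/B^2$ and using $B\log(1/\delta)\le I$ gives (4). $\square$

**Proof of the upper bounds in Theorem 2.** Give each active user the largest amplitude of the form $B^h\sqrt{I/(2n)}$, with $h\ge0$ an integer, that does not exceed $\sqrt{w_i}$. Since $\sqrt{w_i}\le t_i$, condition (3) holds. Each term of the sum in (4) is at most $I$, and there are $O(\log n/\log B)$ terms. Taking $B=\sqrt{\log n}$ proves (c).

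If all $\mu_i$ equal $\mu_1$, take $B=2$. The $j$-th term is at most $16\lambda_j^4/\mu_1^2$, and every amplitude satisfies $\lambda_j^2\le\mu_1\sqrt I$. These bounds form a geometric series with sum $O(I)$. If all $\epsilon_i$ are equal, take $B=2$ and a single group of amplitude $t_1$. This proves the upper bounds in (b).

For (a), let each user report a sign $Y_i$ with mean $t_ix_i$. The aggregator releases
$$\frac1I\Big(\sum_{i:\,t_i>0}\frac{w_iY_i}{t_i}+N(0,4I)\Big).$$
This is unbiased and has variance at most $5/I$.

To check privacy, fix a nontrivial test and the other users' data. Let $p(s)$ be the rejection probability when $Y_i$ has mean $s$. It is affine in $s$, and the Gaussian noise gives $|\Phi^{-1}(p(1))-\Phi^{-1}(p(-1))|\le\mu_i/t_i$.

Because $\Phi'\circ\Phi^{-1}$ is positive and concave, the absolute derivative of $\Phi^{-1}\circ p$ is convex. Its average over $[-t_i,t_i]$ is therefore at most its average over $[-1,1]$. Hence $|\Phi^{-1}(p(t_i))-\Phi^{-1}(p(-t_i))|\le\mu_i$, which is $(\mu_i,0)$-GDP. $\square$

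### Lower Bounds

Fix a protocol that meets the budgets, and let $|\theta|\le1/2$. Define
$$s_i(Y_i)=\mathbb E\Big[\frac{x_i}{1+\theta x_i}\,\Big|\,Y_i\Big],\qquad F_i=\mathbb E[s_i(Y_i)\mid\text{server's view}].$$
The variables $s_i(Y_i)$ are independent and centered. The Fisher information of the view is $\mathcal J(\theta)=\mathbb E(\sum_iF_i)^2$.

**Lemma 8.** *We have $|s_i|\le2t_i$ and $\|F_i\|_{L^2}\le\mu_i+\sqrt{2\delta}$.*

**Proof.** Let $r_\pm$ be the densities of $\mathcal R_i(\pm1)$. Then $s_i=u/(1+\theta u)$, where $u=(r_+-r_-)/(r_++r_-)\in[-t_i,t_i]$. This gives the first bound.

Let $q_\pm$ be the densities of the view given $x_i=\pm1$. The same formula gives $\mathbb EF_i^2\le2\Delta$, where
$$\Delta=\int\frac{(q_+-q_-)^2}{2(q_++q_-)}=\int_1^\infty\frac4{(1+\gamma)^3}\int\big[(q_+-\gamma q_-)_++(q_--\gamma q_+)_+\big]\,d\gamma .$$
By Definition 2 and convexity in the other users' data, each of $\int(q_\pm-\gamma q_\mp)_+$ exceeds its value for the pair $N(0,1),N(\mu_i,1)$ by at most $\delta$. For that pair, $\Delta\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le\mu_i^2/4$. Hence $\Delta\le\mu_i^2/4+\delta$. $\square$

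The next lemma is the constraint that separates a shuffler from a trusted aggregator.

**Lemma 9.** *In a shuffle protocol, suppose that the users in a set $\mathcal C$ run the same randomizer, with $t_i=t$. Put $F_{\mathcal C}=\sum_{i\in\mathcal C}F_i$. Then every user $l$ satisfies $|\mathbb E[F_{\mathcal C}F_l]|\le4t\,t_l$, whatever the size of $\mathcal C$.*

**Proof.** Let $p_i$ be the density of $Y_i$ with respect to a common dominating measure. Write $p$ and $s$ for the common density and score in $\mathcal C$. Given the shuffled list $y$, the set $O$ of positions occupied by users outside $\mathcal C$ has law
$$\Pr(O)\ \propto\ \operatorname{per}\big(p_i(y_j)\big)_{i\notin\mathcal C,\,j\in O}\ \prod_{j\notin O}p(y_j),\qquad|O|=n-|\mathcal C|.\tag{5}$$
Moreover, $F_{\mathcal C}(y)=\sum_js(y_j)\Pr(j\notin O)$.

Consider two lists of positive density that differ in one entry. Merge them into a list of length $n+1$, so that each arises by deleting one position. We may assume $p(y_j)>0$ for all $j$, by adding $\eta$ to these numbers and then letting $\eta\downarrow0$.

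Draw $O\subseteq[n+1]$ according to (5). Conditioning on $h\notin O$ gives the law (5) for the list with position $h$ deleted. By Fact 3,
$$\Pr(j\notin O\mid h\notin O)\le\Pr(j\notin O)\qquad(j\ne h).$$
The left sides sum to $|\mathcal C|$ over $j\ne h$. The right sides sum to $|\mathcal C|+1$ over all $j$. So the value of $F_{\mathcal C}$ on either list is within $\|s\|_\infty\le2t$ of the same number $\sum_{j=1}^{n+1}s(y_j)\Pr(j\notin O)$.

Thus, given all reports except $Y_l$, the variable $F_{\mathcal C}$ lies almost surely in an interval of length $4t$. The score $s_l(Y_l)$ is centered, independent of those reports, and bounded by $2t_l$. Hence $|\mathbb E[F_{\mathcal C}F_l]|=|\mathbb E[F_{\mathcal C}\,s_l(Y_l)]|\le4t\,t_l$. $\square$

**Proof of the lower bounds in Theorem 2.** Let $S=\{i:w_i=t_i^2\}$. Conditional expectation contracts $L^2$, so Lemma 8 gives
$$\sqrt{\mathcal J(\theta)}\le2\Big(\sum_{i\in S}t_i^2\Big)^{1/2}+\sum_{i\notin S}\mu_i+n\sqrt{2\delta}\le3\sqrt I+\sqrt2 .$$
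Fact 4 yields $\mathsf R_{\rm sh}\ge\mathsf R_{\rm tr}\ge c/I$. This completes (a) and (b).

For the converse to (c), let $M=\lfloor\sqrt n\rfloor$, and let $J$ be the largest integer with $2J^{2J}\le\sqrt n$. Then $J\asymp\log n/\log\log n$. For $j=1,\dots,J$, form a class $\mathcal C_j$ of $N_j=MJ^{2j}$ users with
$$t_i=J^{-j},\qquad \mu_i=\frac{\sqrt{M/J}}{N_j}.$$
These classes contain at most $n$ users. Give all remaining users $\epsilon_i=0$. Then $I=JM$, because $\mu_i\sqrt{JM}=t_i^2=M/N_j$ in class $j$.

Lemma 8 gives $\mathbb EF_{\mathcal C_j}^2\le2M/J+4$. For $j>j'$, Lemma 9 gives
$$|\mathbb E[F_{\mathcal C_j}F_{\mathcal C_{j'}}]|\le4N_{j'}J^{-j}J^{-j'}=4MJ^{-(j-j')}.$$
Summing over all pairs of classes,
$$\mathcal J(\theta)\le2M+4J+8MJ\sum_{d\ge1}J^{-d}\le CM=\frac{CI}{J}.$$
Fact 4 now gives $\mathsf R_{\rm sh}\ge cJ/I$. $\square$

## Conclusion and Future Work

For mixed instances, the privacy of a personalized shuffle is Gaussian. Its parameter is the best ratio of the target's sensitivity to the crowd's standard deviation. For frequency estimation, one shuffled message matches a trusted aggregator up to a constant when one kind of budget is personalized. When both are, it can lose a factor $\Theta(\log n/\log\log n)$.

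Three questions remain open here. We do not know whether the factor $n$ in the condition $\rho\log(n/\bar\alpha)\le c$ can be removed; at levels $\bar\alpha\le1/n$ it affects only the constant. The converse to Theorem 2(c) assumes that equal budgets lead to equal randomizers, and we have not proved it without that assumption. Finally, we have not treated randomizers chosen adaptively within a single shuffle.

## Appendix

### Published Facts

**Fact 1** (Rosenthal's inequality; Pinelis 1994). *For independent centered variables $\xi_j$ and $q\ge2$,*
$$\Big\|\sum_j\xi_j\Big\|_{L^q}\le C\sqrt q\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}+Cq\Big(\sum_j\mathbb E|\xi_j|^q\Big)^{1/q}.$$

**Fact 2** (Cramér's theorem; Feller 1943; Saulis and Statulevičius 1991). *Let $X$ be a sum of independent centered variables bounded by $b$, with total variance $1$. If $x\ge-1$ and $b(1+|x|)\le c$, then*
$$\Big|\log\frac{\Pr(X>x)}{1-\Phi(x)}\Big|\le Cb(1+|x|)^3 .$$
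For $|x|\le1$ this follows from the Berry–Esseen theorem.

**Fact 3** (Heilmann and Lieb 1972; Choe et al. 2004; Brändén 2007). *Let $A$ be a nonnegative $r\times N$ matrix and let $z_1,\dots,z_N>0$. Choose an $r$-element set $O$ of columns with probability proportional to $\operatorname{per}(A_O)\prod_{j\in O}z_j$, assuming that these weights are not all zero. Then the events $j\in O$ and $h\in O$ are nonpositively correlated for $j\ne h$.*

The generating polynomial of this law is stable, and stability implies the correlation inequality.

**Fact 4** (van Trees inequality; Gill and Levit 1995). *In a regular model with Fisher information at most $\mathcal J$ on $[-1/2,1/2]$, every estimator has mean squared error at least $1/(\mathcal J+4\pi^2)$ for some $\theta$ in that interval.*

Our models are regular, because they are finite mixtures whose weights are polynomials in $\theta$ that are positive on this interval.

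### Proof of Lemma 4

Replace $g_\emptyset$ by $(\rho/\omega)g_\emptyset$, which multiplies $Z_r$ by $\rho/\omega$. Every $g_{\mathbf i}$ then satisfies $\operatorname{osc}g_{\mathbf i}\le8\rho$ and $\sum_{j\notin\mathbf i}\operatorname{Var}_{P_j}g_{\mathbf i}\le8\rho$.

We decouple with random selectors, a standard device (de la Peña and Giné 1999). Take independent variables $Y_{j,s}\sim P_j$ for $0\le s\le r$ and $\beta_{j,s}\sim\operatorname{Bern}(1/r)$ for $1\le s\le r$. For $|\mathbf i|=s-1$ and $j\notin\mathbf i$, put
$$\zeta_{\mathbf i,j}=\beta_{j,s}\big(g_{\mathbf i}(Y_{j,s})-P_j(g_{\mathbf i})\big).$$
Define $W_{\mathbf i}=1$ for $|\mathbf i|=r$, and $W_{\mathbf i}=\sum_{j\notin\mathbf i}\zeta_{\mathbf i,j}W_{\mathbf ij}$ for shorter sequences.

Set $Y_j=Y_{j,s}$ if $\beta_{j,s}$ is the only nonzero selector of user $j$, and $Y_j=Y_{j,0}$ if there is no such $s$. The $Y_j$ are independent with laws $P_j$, and
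$$\mathbb E[\zeta_{\mathbf i,j}\mid Y_j]=\tau\big(g_{\mathbf i}(Y_j)-P_j(g_{\mathbf i})\big),\qquad\tau=\frac1r\Big(1-\frac1r\Big)^{r-1}\ge\frac1{er}.$$
The indices in each sequence are distinct, so $\mathbb E[W_\emptyset\mid Y_1,\dots,Y_n]=\tau^rZ_r$. Hence
$$\|Z_r\|_{L^q}\le(er)^r\|W_\emptyset\|_{L^q}.$$

Let $V=8\rho/r$. Then $\sum_j\mathbb E\zeta_{\mathbf i,j}^2\le V$ and $|\zeta_{\mathbf i,j}|\le8\rho$. If $|\mathbf i|=s-1$, the variables $W_{\mathbf ij}$ depend only on layers after $s$. Condition on those layers, apply Fact 1, and use the triangle inequality in $L^{q/2}$. This gives
$$\|W_{\mathbf i}\|_{L^q}\le C\Big(\sqrt{qV}+q\big(V(8\rho)^{q-2}\big)^{1/q}\Big)\max_j\|W_{\mathbf ij}\|_{L^q}.$$
The second term in the bracket equals $q\sqrt V(8r\rho)^{1/2-1/q}$. It is $O(\sqrt{qV})$ because $r\rho\le1/q$. By induction, $\|W_\emptyset\|_{L^q}\le(C\sqrt{q\rho/r})^r$. Multiplying by $(er)^r$ and undoing the scaling proves the lemma. $\square$

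### Proof of Lemma 5

The case $\mu=0$ is trivial, so scale to $\mu=1$. Since $A_X(\alpha)=A_{-X}(1-\alpha)$, we may assume $\alpha\le1/2$. Let $z(u)$ be the upper $u$-quantile of $X$, and put $\ell_u=\log(e/u)$. We have
$$A_X(\alpha)=\int_0^\alpha z(u)\,du,\qquad\Phi'(x_\alpha)=\int_0^\alpha x_u\,du,\qquad\int_0^\alpha\ell_u\,du\le2\alpha\ell_\alpha .$$
It therefore suffices to show that $|z(u)-x_u|\le Cb\ell_u$ for $u\le1/2$. Let $c_1$ be a small absolute constant.

Suppose first that $b\sqrt{\ell_u}\le c_1$. Put $d=C_3b(1+x_u)^2$, choosing $C_3$ large and then $c_1$ small enough that $d\le(1+x_u)/2$. On $[x_u-d,x_u+d]$, the derivative of $-\log(1-\Phi)$ is at least $c(1+x_u)$. Fact 2 then gives
$$\Pr(X>x_u+d)<u<\Pr(X>x_u-d).$$
Hence $|z(u)-x_u|\le d\le Cb\ell_u$.

Suppose instead that $b\sqrt{\ell_u}>c_1$. The inequalities of Chebyshev and Bernstein give $-2\le z(u)\le C(\sqrt{\ell_u}+b\ell_u)$. Also $0\le x_u\le\sqrt{2\ell_u}$. In this case both quantities are $O(b\ell_u)$. $\square$

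## References

Balle, B.; Bell, J.; Gascón, A.; and Nissim, K. 2019. The privacy blanket of the shuffle model. In *CRYPTO*.

Bittau, A.; et al. 2017. Prochlo: Strong privacy for analytics in the crowd. In *SOSP*.

Brändén, P. 2007. Polynomials with the half-plane property and matroid theory. *Advances in Mathematics*, 216.

Chaudhuri, S.; and Courtade, T. A. 2023. Mean estimation under heterogeneous privacy: Some privacy can be free. In *ISIT*.

Chen, E; Cao, Y.; and Ge, Y. 2024. A generalized shuffle framework for privacy amplification: Strengthening privacy guarantees and enhancing utility. In *AAAI*. arXiv:2312.14388.

Cheu, A.; Smith, A.; Ullman, J.; Zeber, D.; and Zhilyaev, M. 2019. Distributed differential privacy via shuffling. In *EUROCRYPT*.

Choe, Y.-B.; Oxley, J. G.; Sokal, A. D.; and Wagner, D. G. 2004. Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 32.

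de la Peña, V. H.; and Giné, E. 1999. *Decoupling: From Dependence to Independence*. Springer.

Dong, J.; Roth, A.; and Su, W. J. 2022. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84.

Erlingsson, Ú.; Feldman, V.; Mironov, I.; Raghunathan, A.; Talwar, K.; and Thakurta, A. 2019. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*.

Fallah, A.; Makhdoumi, A.; Malekian, A.; and Ozdaglar, A. 2022. Optimal and differentially private data acquisition: Central and local mechanisms. In *EC*.

Feldman, V.; McMillan, A.; and Talwar, K. 2021. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*.

Feller, W. 1943. Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society*, 54.

Gill, R. D.; and Levit, B. Y. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

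Han, Y.; and Niles-Weed, J. 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

Heilmann, O. J.; and Lieb, E. H. 1972. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25.

Jorgensen, Z.; Yu, T.; and Cormode, G. 2015. Conservative or liberal? Personalized differential privacy. In *ICDE*.

Liu, Y.; et al. 2023. Echo of neighbors: Privacy amplification for personalized private federated learning with shuffle model. In *AAAI*. arXiv:2304.05516.

Liu, Y.; et al. 2024. Enhanced privacy bound for shuffle model with personalized privacy. arXiv:2407.18157.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

Saulis, L.; and Statulevičius, V. A. 1991. *Limit Theorems for Large Deviations*. Kluwer.

Shvets, A. 2026. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

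Takagi, S.; and Liew, S. P. 2026. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.
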